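# Fairness versus running time trade-off in comparison-based Pareto multi-armed bandits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-armed bandits, Pareto dominance relation, Pareto variance regret, Comparison complexity, Lower bounds

**Abstract:** Drugan and Manderick evaluate Pareto bandit algorithms by projection regret, variance regret and the number of comparisons between arms, but bound only the first. We determine how far the last two can be reduced together by algorithms that observe rewards only through dominance comparisons of indices. Consider $K$ arms, $D\ge4\lceil\log_2K\rceil$ objectives, a front with constant separation, and a number of plays $n$ above a threshold of order $K^2\ln(KD)$. Suppose the front has order $m$ arms, with $m$ at most a small constant fraction of $K$. Playing it equally in expectation, with logarithmic regret, takes $\Theta(K\min\{m,K/m\})$ expected comparisons in the worst case, plus an unavoidable term of order at most $K\ln\ln n$. The cost is thus not monotone in the size of the front, and peaks at $K^{3/2}$. For a budget $B$ between the additive term and order $K^{3/2}$, the best worst-case variance regret is $\Theta((nK/B)^2)$. At a budget of order $K^{3/2}$ it falls to $O(K^2\ln^2(nKD))$. Equal play within each run needs $\Omega(Km)$ comparisons.

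## 1 Introduction

In a multi-objective multi-armed bandit (MOMAB), an arm returns a random reward vector, and several arms can be optimal under Pareto dominance. Following Drugan and Nowe (2013), an algorithm should avoid the dominated arms and share its plays equally among the others.

Drugan and Manderick (2015) study exploratory and exploitative versions of Pareto UCB1 and Pareto UCB2. They measure the loss from dominated arms by the *Pareto projection regret*, unfairness by the *Pareto variance regret*, and running time by the number of comparisons between arms. Their theorems concern the projection regret. In their experiments, the UCB2 algorithms make fewer comparisons than the UCB1 algorithms and have a larger variance regret. All four algorithms recompute a whole Pareto front in every round or epoch, at a cost of up to order $K^2$ comparisons each time.

This paper asks how many comparisons fairness really requires. The variance regret is defined through *expected* numbers of plays, so an algorithm need not find the whole front. It can draw one optimal arm uniformly at random and keep playing it. We show that this draw has its own complexity, which in the worst case lies strictly between finding one optimal arm and finding all of them.

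Later work on MOMABs has mainly counted plays. Auer et al. (2016) bound the number of samples needed to identify the front. Guan and Xu (2026) reduce the Pareto regret by committing to one optimal arm, and observe that this can harm fairness. Xu (2026) proves matching rates for a divergence-based unfairness measure on separated instances. Audiffren and Ralaivola (2017) identify the maximal elements of a partial order from noisy duels.

The closest results on comparisons concern finding *all* maximal elements. Daskalakis et al. (2011) show that this takes $\Theta(wK)$ queries in a partial order of width $w$, and Groz et al. (2020) treat noisy coordinate comparisons. Such lower bounds do not apply to an algorithm that is only required to have a small variance regret. We know of no earlier superlinear lower bound for that task, even without noise.

Section 2 defines the model. Section 3 proves the main result: with $D\ge4\lceil\log_2K\rceil$ objectives, a small variance regret on fronts of order $m$ needs $\Omega(K\min\{m,K/m\})$ comparisons. Section 4 gives an infinite horizon algorithm that matches the lower bounds when the separation is constant. Section 5 derives the trade-off, and Section 6 discusses what remains open.

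## 2 The comparison-based Pareto bandits problem

There are $K\ge2$ arms. Arm $i$ returns i.i.d. vectors in $[0,1]^D$ with mean $\mu_i$, independently of the other arms. The Pareto front $\mathcal A^*$ is the set of arms whose means are non-dominated. As in Auer et al. (2016), we use the margins

$$M(i,j)=\min_d(\mu_j^d-\mu_i^d),$$

which satisfy

$$M(i,k)\ge M(i,j)+M(j,k).\tag{1}$$

The gap of arm $i$ is $\varepsilon_i=\max_jM(i,j)\ge0$, and its distance to the front is $\Delta_i=\sqrt D\,\varepsilon_i$. The *separation* of an instance, as in Xu (2026), is

$$g=\min\Big\{\min_{i\notin\mathcal A^*}\varepsilon_i,\ \min_{i\in\mathcal A^*,\,j\ne i}\big(-M(i,j)\big)\Big\}\in[0,1].$$

The letters $c$ and $C$ denote positive absolute constants, which may differ between statements.

### 2.1 Regret metrics

Let $T_i(n)$ count the plays of arm $i$ among the first $n$, and let $\bar T(n)$ be the average of $T_i(n)$ over $\mathcal A^*$. The projection and variance regrets of Drugan and Manderick (2015) are

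$$R_p(n)=\sum_i\Delta_i\,\mathbb E T_i(n),\qquad R_v(n)=\frac1{|\mathcal A^*|}\sum_{i\in\mathcal A^*}\big(\mathbb ET_i(n)-\mathbb E\bar T(n)\big)^2.$$

Fairness within a run is measured by

$$\widetilde R_v(n)=\frac1{|\mathcal A^*|}\sum_{i\in\mathcal A^*}\mathbb E\big[(T_i(n)-\bar T(n))^2\big].$$

### 2.2 Running time

Let $\hat\mu_i$ be the current empirical mean of arm $i$. In a **comparison**, the algorithm chooses two arms $i,j$ that have been played, and a real number $b$. It learns which of the coordinatewise inequalities $\hat\mu_i+b\mathbf 1\le\hat\mu_j$ and $\hat\mu_i+b\mathbf 1\ge\hat\mu_j$ hold. This covers the comparison of any two indices that add scalar confidence terms to the empirical means.

A **comparison algorithm** may be randomised, but observes rewards only through comparisons. The four algorithms of Drugan and Manderick (2015) have this form. We write $Q(n)$ for the expected number of comparisons made before the $n$-th play.

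The dependence on $n$ is expressed through

$$N_k=(KD)^{2^k},\qquad \rho(n)=\min\{k\ge1:n\le N_k\}.$$

Thus $\rho(n)=O(\ln\ln n)$, and $\rho(n)$ is bounded when $n$ is polynomial in $KD$.

## 3 Lower bounds on the number of comparisons

Let $\mathcal I_m$ be the set of instances with $g\ge1/5$ and $3m\le|\mathcal A^*|\le6m$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $1\le m\le cK$, $D\ge4\lceil\log_2K\rceil$ and $n\ge1$. Consider a comparison algorithm, which may know $m$ and $n$, with $R_p(n)\le\sqrt D\,n/10$ throughout $\mathcal I_m$.*

*(a) If $Q(n)\le cK\min\{m,K/m\}$ throughout $\mathcal I_m$, then $R_v(n)\ge cn^2/m^2$ on some instance in $\mathcal I_m$.*

*(b) If $Q(n)\le cKm$ throughout $\mathcal I_m$, then $\widetilde R_v(n)\ge cn^2/m^2$ on some instance in $\mathcal I_m$.*

The fair share of an optimal arm is of order $n/m$. The conclusion therefore says that the deviations from this share are, in root mean square, as large as the share itself, up to a constant.

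### 3.1 An instance with three layers

Put $\delta=10^{-4}$ and $s=\lfloor K/(3m)\rfloor$. For $c$ small enough, $s\ge1/\delta$ and $s\ge K/(6m)$. Divide the arms into:

- a top layer $U$ of $m$ arms;
- a middle layer $V$, made of groups $V_1,\dots,V_m$ of $s$ arms each;
- a bottom layer $W$ of $ms$ arms;
- the remaining filler arms.

Draw the following variables independently. Each group $V_a$ has a uniformly random *head* $h_a$. Each $v\in V$ has a uniform label $\pi(v)\in U$. Each $w\in W$ has a label $\gamma(w)$, which is $0$ with probability $1/s$ and otherwise uniform on $\{1,\dots,m\}$.

A middle arm $v$ that is not a head has *parent* $\pi(v)$. A bottom arm with $\gamma(w)\neq0$ has parent $h_{\gamma(w)}$. All fillers have one fixed top arm as their parent. The arms without a parent are the top arms, the heads, and the bottom arms with label $0$, which we call *isolated*.

The idea is that a fair algorithm must find isolated arms. To recognise them cheaply it needs most of the heads, and each head costs about $K$ comparisons to find.

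**Reward vectors.** Let $z(i)$ be the $\lceil\log_2K\rceil$-bit code of arm $i$, followed by its complement. For $i\ne j$, the vector $z(i)-z(j)$ has an entry $1$ and an entry $-1$. Define

$$x_i=\begin{cases}(z(i),\mathbf 1)&\text{if $i$ has no parent,}\\(z(j),z(i))&\text{if $i$ has parent $j$,}\end{cases}$$

and repeat the first coordinate to reach dimension $D$. Arm $i$ has the deterministic reward

$$\mu_i=\tfrac35x_i+\tfrac15\lambda_i\mathbf 1\in[0,1]^D,$$

where $\lambda_i$ is $2$ on $U$, $1$ on $V$ and the fillers, and $0$ on $W$.

If $j$ is the parent of $i$, then $M(i,j)=1/5$ and $M(j,i)=-4/5$. For every other pair of distinct arms, $x_i-x_j$ has entries of both signs, so

$$M(i,j)=(\lambda_j-\lambda_i-3)/5\le-1/5.$$

Hence $\mathcal A^*$ consists of the arms without a parent, all other arms have gap $1/5$, and $g=1/5$.

A comparison of $i$ and $j$ is determined by $M(i,j)$ and $M(j,i)$. It can therefore be simulated by at most one **query**. A query $(u,v)\in U\times V$ or $(v,w)\in V\times W$ asks whether the first arm is the parent of the second.

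### 3.2 Finding heads and isolated arms

Fix a deterministic procedure that makes $q$ distinct queries, and let $H_t$ be the record of its first $t$ queries and answers. Write $\omega=(\pi,\gamma)$ and $h=(h_1,\dots,h_m)$.

A query **hits** $v\in V$ if it is $(\pi(v),v)$, or if it is $(v,w)$ with $v\in V_{\gamma(w)}$. The procedure need not notice a hit. A bottom arm is **heavy** once it has occurred in more than $\delta ms$ queries, and *light* until then. A group $V_a$ is **intact** as long as:

1. its head has not been hit;
2. fewer than $s/2$ of its arms have been hit;
3. no heavy arm has label $a$.

Let $E_t$ be the event that at least $m/2$ groups are intact after $t$ queries. These events decrease with $t$. We condition in two different ways.

**Conditioning on the labels.** Given $\omega$, a query that hits no arm has answer "no". The answer to a query that hits $v$ says exactly whether $v$ is a head. Each answer thus constrains at most one head. Given $(\omega,H_t)$, it follows that the intact groups are determined, and that their heads are independent and uniform on their unhit arms. Each intact group has more than $s/2$ unhit arms.

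Let $r_t(w)$ count the heads that have not been queried together with $w$ in the first $t$ queries. If $w$ is light at time $t$, then

$$\mathbb P\big(E_t,\ r_t(w)<m/4\mid\omega,H_t\big)\le128\delta/m.\tag{2}$$

To see this, let $Z$ count the intact groups whose head has been queried with $w$. It is a sum of independent indicators, with mean and variance at most $\delta ms\cdot2/s=2\delta m$. The event in (2) forces $Z>m/4$. By Chebyshev's inequality, this has probability at most $2\delta m/(m/8)^2$.

**Conditioning on the heads.** Given $h$, each answer constrains at most one label, so the labels are independent given $(h,H_t)$. Suppose that $w$ has received only negative answers and that $r_t(w)\ge m/4$. Its label is either $0$, with prior weight $1/s$, or one of $r_t(w)$ values with prior weight $(1-1/s)/m$ each. Thus

$$\mathbb P(\gamma(w)=0\mid h,H_t)\le\frac4s,\qquad\mathbb P(\gamma(w)=a\mid h,H_t)\le\frac4m\quad(a\ge1).\tag{3}$$

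**Lemma 1.** $\mathbb P(E_q^c)\le9q/(\delta m^2s)$.

*Proof.* Call query $t$ *fresh* if $E_{t-1}$ holds and the query hits a previously unhit arm in a group that is intact at time $t-1$. Let $F$ count the fresh queries.

Consider a query $(v,w)$. If $w$ is already heavy, or has already received a positive answer, then its label is not that of an intact group, and the query is not fresh. Otherwise, (2) and (3) show that it is fresh with probability at most $(128\delta+4)/m\le12/m$, given $H_{t-1}$.

Next consider a query $(u,v)$ where $v$ has previously been queried with fewer than $m/2$ top arms. Given $(h,H_{t-1})$, the probability that $\pi(v)=u$ is at most $2/m$. The remaining queries in $U\times V$ involve at most $2q/m$ middle arms, and each arm is freshly hit at most once. Altogether,

$$\mathbb EF\le14q/m.$$

Now count the groups that cease to be intact at a time $t\le q$ at which $E_{t-1}$ holds.

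- Freshness of query $t$ is determined by $(\omega,H_{t-1})$, and a fresh query hits the head with conditional probability at most $2/s$. So at most $2\mathbb EF/s$ groups are lost in expectation through condition 1.
- A group lost through condition 2 has received at least $s/2$ fresh queries. There are at most $2F/s$ such groups.
- At most $q/(\delta ms)$ arms become heavy. This bounds the number of groups lost through condition 3.

If $E_q$ fails, the count exceeds $m/2$. Markov's inequality gives

$$\mathbb P(E_q^c)\le\frac2m\Big(\frac{56q}{ms}+\frac q{\delta ms}\Big)\le\frac{9q}{\delta m^2s}.\qquad\square$$

**Lemma 2.** *If $q\le\delta^2ms\min\{m,s\}$, then any arm $J$ determined by $H_q$ is isolated with probability at most $153\delta$.*

*Proof.* A bottom arm that has received a positive answer is not isolated. So (2) and (3) give, for every $w$ that is light at time $t$,

$$\mathbb P(E_t,\ \gamma(w)=0\mid H_t)\le4/s+128\delta/m.$$

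Apply this at time $q$ to $J$, if $J$ is a light bottom arm. Apply it also to each arm just before the query that makes it heavy. Such a moment is determined by the preceding record, and there are at most $q/(\delta ms)\le\delta\min\{m,s\}$ of them. With Lemma 1,

$$\mathbb P(J\text{ is isolated})\le9\delta+\big(1+\delta\min\{m,s\}\big)\Big(\frac4s+\frac{128\delta}m\Big)\le153\delta.\qquad\square$$

### 3.3 Proof of Theorem 1

The number $X$ of isolated arms is binomial with integer mean $m$, so its median is $m$ (Kaas and Buhrman, 1980). Also, $\mathbb P(X>4m)\le1/4$ by Markov's inequality. The event $\{m\le X\le4m\}$ therefore has probability at least $1/4$. On this event the instance belongs to $\mathcal I_m$, because $|\mathcal A^*|=2m+X$.

Simulate $n$ plays of the algorithm, and abort if it requests more than $q$ comparisons. For fixed random bits, and after padding with unused queries, this is a procedure as in Section 3.2. For both choices of $q$ below, a small enough $c$ ensures that $Q(n)\le(q+1)/16$. The simulation then aborts with probability at most $1/16$ on each instance in $\mathcal I_m$.

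**Part (a).** Take $q=\lfloor\delta^2ms\min\{m,s\}\rfloor$. Let $J$ be the arm played at an independent, uniformly random time in $\{1,\dots,n\}$. Average Lemma 2 over the random bits and condition on $m\le X\le4m$. This yields a fixed instance with $m\le X\le 4m$ on which

$$\mathbb P(J\text{ is isolated, no abort})\le4\cdot153\delta<1/16.$$

On this instance, the isolated arms receive at most $n/8$ plays in expectation.

The assumption on $R_p$ gives the front at least $n/2$ expected plays. Hence

$$X\,\mathbb E\bar T(n)\ge\frac n2\cdot\frac X{2m+X}\ge\frac n6.$$

The isolated arms thus have a total deficit of at least $n/24$. By the Cauchy–Schwarz inequality,

$$R_v(n)\ge\frac{(n/24)^2}{X\,|\mathcal A^*|}\ge\frac{n^2}{24^3m^2}.$$

**Part (b).** Take $q=\lfloor\delta^2m^2s\rfloor$. Let $S$ be the set of middle arms played more than $n/(48m)$ times, with $S=\emptyset$ after an abort. Then $|S|\le48m$. For fixed random bits and given $(\omega,H_q)$, the expected number of intact groups with their head in $S$ is at most $96m/s\le96\delta m$.

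By Markov's inequality and Lemma 1, at least $m/4$ heads lie outside $S$, except with probability $384\delta+9\delta$. As before, there is a fixed instance in $\mathcal I_m$ on which the exceptional probability is at most $4\cdot393\delta<0.16$.

The suboptimal arms receive more than $3n/4$ plays with probability at most $2/3$. So, with probability at least $1-0.16-1/16-2/3>1/10$, we have $\bar T(n)\ge n/(24m)$ while at least $m/4$ heads are each played at most $n/(48m)$ times. Therefore

$$\widetilde R_v(n)\ge\frac1{10}\cdot\frac{m/4}{6m}\Big(\frac n{48m}\Big)^2.\qquad\square$$

When $D\ge K$, Theorem 1 also holds for algorithms that can read any single coordinate of a reward at the cost of one comparison. Take $x_i^d=0$ if $d$ is $i$ or the parent of $i$, and $x_i^d=1$ otherwise. The margins are unchanged, and reading a coordinate amounts to at most one query.

### 3.4 The cost of an infinite horizon

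An algorithm that does not know the horizon must keep returning to the arms it has rejected. Jin et al. (2021) prove a doubly logarithmic lower bound of this kind on the number of batches in single objective bandits. The next bound is a per-arm version, proved by a standard change of measure. We include it only to make Section 5 tight.

**Theorem 2.** *For each $A\ge1$ there is an integer $j\geq1$ with the following property. Let $D\ge4\lceil\log_2K\rceil$ and $1\le f\le K/2$. Suppose a comparison algorithm satisfies $\mathbb ET_i(t)\le A\ln(tKD)$ for all $t$, all suboptimal $i$, and all instances with $g\ge1/5$. Then, on one such instance with $|\mathcal A^*|=f$, for all $n$,*

$$Q(n)\ge\frac K{16}\Big\lfloor\frac{\rho(n)-1}j\Big\rfloor.$$

*Proof.* Give $f$ arms the deterministic rewards $\frac25\mathbf 1+\frac15z(i)$, padded as before. Every other arm returns $\mathbf 1$ with probability $1/5$ and $\mathbf 0$ otherwise.

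Fix a suboptimal arm $i$ and $t\ge KD$. Put $t'=t^\beta$, where $\beta=2^j$ is large in terms of $A$. Suppose that $i$ is compared between plays $t$ and $t'$ with probability at most $1/4$. Let $E$ be the event that no such comparison occurs, that $T_i(t)\le8A\ln t$, and that $T_i(t')\le t'/2$. Markov's inequality gives $\mathbb P(E)\ge1/4$.

The event $E$ depends on the rewards of $i$ only through the first $\lfloor8A\ln t\rfloor$ of them. Raise the success probability of $i$ to $4/5$. Then $i$ is the only optimal arm, $g\ge1/5$ still holds, and $E$ has probability at least $4^{-8A\ln t}/4\ge t^{-12A}/4$.

In the new instance, the suboptimal arms receive at least $t^{\beta-12A}/8$ of the first $t'$ plays in expectation. The assumption allows at most $KA\ln(t'KD)\le A(\beta+1)t^2$. This is a contradiction for large $\beta$.

There are at least $K/2$ suboptimal arms, and each comparison involves two arms. Hence at least $K/16$ comparisons are expected between plays $t$ and $t^\beta$. Apply this with $t=N_0,N_j,N_{2j},\dots$ $\square$

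## 4 A matching infinite horizon algorithm

The algorithm draws a uniformly random order $\sigma$ of the arms once. Its target is the first optimal arm $x^*$ in this order, which is uniform on $\mathcal A^*$.

It alternates between two searches. One checks the arms in the order $\sigma$, and is fast when the front is large. The other lists the front, and is fast when the front is small.

These ingredients have precedents. Checking sampled points for dominance is used to estimate the size of a front (see Kalyvas and Tzouramanis, 2017). Listing a front by climbing from an uncovered point appears in Clarkson (1994) and Groz et al. (2020). Squaring the horizon appears in Auer and Ortner (2010). Here the searches must also keep the regret logarithmic, and must not be repeated in every epoch.

### 4.1 Tests and certificates

Epoch $k\ge1$ ends at play $N_k$. Put $\Lambda_k=2\ln N_k$, and let $\hat M$ denote the margins of the empirical means.

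A **test** of arms $i,j$ at scale $\eta$ first plays each of them until its total count is at least $64\Lambda_k/\eta^2$. It then makes one comparison, to decide one of two statements:

- $j$ **beats** $i$, meaning $\hat M(i,j)\ge\eta$;
- $i$ **escapes** $j$, meaning $\hat M(i,j)<-\eta$.

A **short certificate** for $x$ contains a passed test "$x$ escapes $j$" for each $j\ne x$. A **full certificate** also contains, for each $i$ before $x$ in $\sigma$, a passed test in which some arm beats $i$. To **recheck** a certificate, repeat its tests at their original scales, with the current $\Lambda_k$ and with thresholds $\pm\eta/2$ in place of $\pm\eta$.

The parameter $p\in\{1,\dots,K\}\cup\{\infty\}$ limits the length of the list.

**Algorithm 1: Pareto lottery**

```
CLIMB(x):
  y ← x;  S ← all arms
  for η = 1, 1/2, 1/4, ...
    for each j in S: if j ≠ y and j beats y, then y ← j
    remove from S every j ≠ y that y escapes
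    if S = {y}, return y

LIST:
  Y ← ∅;  S ← all arms
  for η = 1, 1/2, 1/4, ...
    for each x in S:
      if x ∉ Y and x escapes every y in Y,
        add CLIMB(x) to Y and pause
    remove from S the arms in Y, then those beaten by an arm in Y
    if S = ∅, finish

SELECT:
  initialise a new run of LIST
  for r = 1, ..., K
    if CLIMB(σ_r) never moves, return σ_r with a full certificate
    run LIST until it next pauses or finishes
    if it has finished:
      x ← first arm of Y in σ;  run CLIMB(x)
      return x with a full certificate
    if r = p:
      x ← uniformly random arm of Y;  run CLIMB(x)
      return x with a short certificate

IN EACH EPOCH:
  recheck the stored certificate, if there is one
  if there is none or it fails, discard it and run SELECT
  play the certified arm until the epoch ends
```

Certificates are assembled from the tests of the current run of SELECT. If SELECT ends without the required tests, no certificate is stored, and arm 1 is played for the rest of the epoch. If the epoch ends during SELECT, that run is abandoned.

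### 4.2 Regret and running time

**Theorem 3.** *Run Algorithm 1 on any instance. Put $f=|\mathcal A^*|$ and $L=1+\min\{\ln(1/g),\ln n\}$. For every $n$ and every arm with $\varepsilon_i>0$, we have $\mathbb ET_i(n)\le C\ln(nKD)/\varepsilon_i^2$. Moreover,*

$$R_p(n)\le C\sum_{i:\Delta_i>0}\frac{D\ln(nKD)}{\Delta_i},\qquad Q(n)\le CKL\min\{p,f,K/f\}+2K\rho(n).$$

*If $g>0$, then*

$$R_v(n)\le\Big(\frac{3n}p+\frac{CK\ln(nKD)}{g^2}\Big)^2.$$

*The algorithm does not need to know $n$, $f$ or $g$.*

*Proof.* Call epoch $k$ *good* if, for every arm, objective and $t\le N_k$, the average of the first $t$ rewards differs from its mean by less than $\sqrt{\Lambda_k/t}$. This event is independent of $\sigma$. By Hoeffding's inequality, epoch $k$ is bad with probability at most $2KDN_k^{-3}\le N_k^{-2}$.

In a good epoch, every test has $|\hat M-M|<\eta/4$. This gives the following implications.

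| Test | If passed | If failed |
|---|---|---|
| $j$ beats $i$ | $M(i,j)>3\eta/4$ | $M(i,j)<2\eta$ |
| $i$ escapes $j$ | $M(i,j)<-3\eta/4$ | $M(i,j)>-2\eta$ |

Call a test *safe* if both of its arms have gap at most $8\eta$. All tests at scale $1$ are safe.

**CLIMB in a good epoch.** The arm $y$ moves only to arms that dominate it, so no margin $M(y,j)$ ever increases. In particular, every removed arm $j$ keeps $M(y,j)<0$. A returned arm is therefore optimal, and it equals or dominates $x$.

After the first pass at scale $\eta$, all arms satisfy $M(y,j)<2\eta$, so $\varepsilon_y<2\eta$. By (1), each arm $j$ that survives the removal has

$$\varepsilon_j\le\varepsilon_y-M(y,j)<4\eta.$$

The tests at scale $\eta/2$ are thus safe. If $2\eta\le g$, then $y$ is optimal and escapes every other arm, so CLIMB returns.

A completed climb from an optimal $x$ never moves, and supplies a short certificate. A completed climb from a suboptimal $x$ supplies a test in which $x$ is beaten.

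**LIST in a good epoch.** An arm $y'$ added from $x$ is optimal. It is new, because $M(x,y')\ge0$ while $M(x,y)<0$ for all earlier $y\in Y$.

After the first pass at scale $\eta$, every arm $j$ has some $y\in Y$ with $M(j,y)>-2\eta$. If $x$ survives the removal, then (1) gives

$$M(x,j)\le M(x,y)-M(j,y)<4\eta.$$

So $\varepsilon_x<4\eta$, and the tests at the next scale are safe.

If $4\eta\le g$, the first of these facts shows that $Y=\mathcal A^*$, and the second that no suboptimal arm survives. LIST then finishes. Whenever it finishes, $Y=\mathcal A^*$ and every other arm has been beaten.

It follows that, in a good epoch, SELECT makes only safe tests, all at scales above $g/8$. Unless interrupted, it returns a certified optimal arm within $\min\{p,f+1,\tau\}$ rounds. Here $\tau$ is the position of $x^*$ in $\sigma$, and

$$\mathbb E\tau=(K+1)/(f+1)\le K/f.$$

**Rechecks.** Since $\Lambda_k=2\Lambda_{k-1}$, a recheck at most doubles each count. It takes at most $N_{k-1}$ plays, and so finishes within its epoch.

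A certificate created in a good epoch passes its recheck in any good epoch. Conversely, suppose that a certificate of any origin passes in a good epoch. Then all its margins have the asserted signs. Its arm is therefore optimal, and equals $x^*$ if the certificate is full.

**Projection regret.** Put $\Lambda=\Lambda_{\rho(n)}\le4\ln(nKD)$. Bad epochs contain at most $\sum_{k\ge1}N_k\cdot N_k^{-2}\le1$ expected plays.

A certificate created in epoch $k$ has $64\Lambda_k/\eta^2\le N_k$ at each of its scales. Its rechecks thus play an arm only while that arm's count is below $N_k\Lambda$. Summing over $k$, the certificates created in bad epochs cause $O(\Lambda)$ expected plays of each arm.

Every other play of a suboptimal arm $i$ belongs to a safe test or to its recheck. It occurs only while the count of $i$ is below $4096\Lambda/\varepsilon_i^2$. This proves the bounds on $\mathbb ET_i(n)$ and $R_p(n)$.

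**Variance regret.** Repeat the last argument using $\eta>g/8$. It shows that the expected total number of plays in tests, rechecks and bad epochs is at most $\Gamma=CK\ln(nKD)/g^2$. We also use that, for any real $a$,

$$R_v(n)\le\max_{i\in\mathcal A^*}(\mathbb ET_i(n)-a)^2.$$

If $p=\infty$, all other plays go to $x^*$. Hence $|\mathbb ET_i(n)-n/f|\le\Gamma$ for each $i\in\mathcal A^*$.

Now let $p\le K$. The probability that some epoch is bad is at most $\sum_{k\ge1}N_k^{-2}\le1/K\le1/p$. If all epochs are good, SELECT completes at most once.

- If $p>f$, it can then return only $x^*$. So $|\mathbb ET_i(n)-n/f|\le n/p+\Gamma$ for each $i\in\mathcal A^*$.
- If $p\le f$, it returns either $x^*$ or a uniform member of a list of $p$ distinct arms. So $0\le\mathbb ET_i(n)\le n/f+2n/p+\Gamma\le3n/p+\Gamma$.

Each case gives the stated bound.

**Comparisons.** Rechecks make at most $2K\rho(n)$ comparisons. A run of SELECT with $r$ rounds and $\ell$ distinct scales makes $O(Kr\ell)$ comparisons. Indeed, it calls CLIMB at most $2r+1$ times, and the passes of LIST cost at most $2Kr$ per scale.

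In epoch $k$ we always have $\ell=O(\ln N_k)$, since a comparison at scale $\eta$ needs at least $\eta^{-2}$ earlier plays. Runs in bad epochs therefore contribute $O(\sum_kK^2N_k^{-2}\ln N_k)=O(1)$ in expectation. In a good epoch, before play $n$, we also have $\ell=O(L)$.

Call epoch $k$ *long* if $\ln N_k\ge C_0(1+\ln(1/g))$, and short otherwise. In a good epoch, SELECT needs at most $K\lceil4096\Lambda_k/g^2\rceil$ plays. Since $K\le N_{k-1}=\sqrt{N_k}$, a large absolute constant $C_0$ ensures that SELECT completes in every good long epoch.

After such a run, the next run can occur only in a bad epoch. So the number of runs in good long epochs is at most one plus the number of bad epochs. This bound has expectation $O(1)$ and is independent of $\tau$.

Finally, the values $\ln N_k$ double from one epoch to the next. The numbers of scales in the short epochs before epoch $\rho(n)$ thus sum to $O(L)$. Epoch $\rho(n)$, if good, adds $O(L)$ more. All runs in good epochs together cost

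$$O\big(KL\,\mathbb E\min\{p,f+1,\tau\}\big)=O\big(KL\min\{p,f,K/f\}\big)$$

in expectation. $\square$

The coefficient of $\ln n$ in the projection regret has the same order, $\sum_iD/\Delta_i$, as in the bound of Drugan and Manderick (2015) for exploitative Pareto UCB2. Our absolute constant is much larger, and we have not optimised it.

## 5 The fairness versus running time trade-off

In this section $D\ge4\lceil\log_2K\rceil$, and all instances have $g\ge1/5$. In particular, $L=O(1)$.

### 5.1 Dependence on the size of the front

Call a comparison algorithm *$A$-fair* if, on every such instance and for all $t$,

$$\mathbb ET_i(t)\le A\ln(tKD)\quad(i\notin\mathcal A^*),\qquad R_v(t)\le\big(AK\ln(tKD)\big)^2.$$

By Theorem 3, Algorithm 1 with $p=\infty$ is $A_0$-fair for an absolute constant $A_0\geq 1$.

**Corollary 1.** *Fix $A\ge A_0$. Let $1\le m\le cK$ and $n\ge C_AK^2\ln(nKD)$, where $C_A$ depends only on $A$. The smallest worst-case value of $Q(n)$ on $\mathcal I_m$ among $A$-fair algorithms is*

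$$\Theta\big(K\min\{m,K/m\}+K\rho(n)\big),$$

*with constants depending only on $A$.*

*Proof.* Theorem 3 gives the upper bound. For large $C_A$, an $A$-fair algorithm meets the assumption on $R_p$ in Theorem 1 and has $R_v(n)<cn^2/m^2$. Part (a) then forces $\Omega(K\min\{m,K/m\})$ comparisons, and in particular $\Omega(K)$. Together with Theorem 2 for $f=3m$, this also gives $\Omega(K\rho(n))$. $\square$

Beyond $\sqrt K$ arms, a larger front makes fairness in expectation cheaper. Theorem 1(b) shows that this does not happen for fairness within a run. When $m$ is a small constant fraction of $K$, the first costs $\Theta(K\rho(n))$ comparisons and the second costs $\Omega(K^2)$.

### 5.2 Dependence on the budget

Let $\mathcal V(B)$ be the smallest worst-case value of $R_v(n)$ among comparison algorithms that have $R_p(n)\le\sqrt D\,n/10$ and $Q(n)\le B$ on all instances with $g\ge1/5$.

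**Corollary 2.** *Let $K\ge C$ and $n\ge CK^2\ln(nKD)$. Then*

$$\mathcal V(B)=\begin{cases}\Theta\big((nK/B)^2\big)&\text{if }CK\rho(n)\le B\le cK^{3/2},\\[2pt]O\big(K^2\ln^2(nKD)\big)&\text{if }B\ge C\big(K^{3/2}+K\rho(n)\big).\end{cases}$$

*Both upper bounds are attained with the logarithmic projection regret of Theorem 3.*

*Proof.* Let $c_1$ be the constant of Theorem 1, and put $m=\lceil B/(c_1K)\rceil$. In the first range, suitable constants ensure that $m\le\sqrt K\le c_1K$. Theorem 1(a) then gives $\mathcal V(B)\ge c_1n^2/m^2$.

For the matching upper bound, use Algorithm 1 with $p=\lfloor c_2B/K\rfloor\ge1$, where $c_2$ is small enough that $Q(n)\le B$. The condition on $n$ gives the required bound on $R_p$, and also $K\ln(nKD)=O(n/p)$. In the second range, use $p=\infty$. $\square$

When $\rho(n)$ is small compared with $\sqrt K$, the trade-off has a jump at $B\asymp K^{3/2}$. There, a constant factor in the budget reduces the variance regret from order $n^2/K$ to a quantity that is polylogarithmic in $n$.

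## 6 Conclusion

We have determined, up to constants, the trade-off between the variance regret and the comparison count of Drugan and Manderick (2015), in the ranges of Section 5. For constant separation and at least $4\lceil\log_2K\rceil$ objectives, fairness in expectation needs order $K^{3/2}$ comparisons in the worst case. The hardest fronts have about $\sqrt K$ arms. This cost is paid once, and an infinite horizon adds only order $K\rho(n)$ comparisons.

Two questions remain open. The first is whether the exponent $3/2$ persists for a fixed number of objectives, since our construction needs logarithmically many. The second is whether the factor $L$ in Theorem 3 is necessary as the separation tends to zero.
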